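\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\Oh}{\hat{\bm{\Omega}}}
\newcommand{\Si}{\bm{\Sigma}}
\newcommand{\Sh}{\hat{\bm{\Sigma}}}
\newcommand{\De}{\bm{\Delta}}
\newcommand{\bn}{\bar{n}}
\DeclareMathOperator{\tr}{tr}

\title{Consistency of Multi-Attribute Graph Learning from Short-Range
Dependent Gaussian Time Series:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Tugnait's Frobenius-norm error bound for the sparse-group lasso
estimate of the precision matrix of a short-range dependent Gaussian time
series stacked with its delayed copies. We give a short, self-contained proof
that retains the original formulas for the error, the sample size and the
probability. First-order optimality and one matrix identity yield an
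inequality that is linear in the error, so no second-order expansion or
localization is needed. The printed theorem requires two repairs, and we show
by example that neither can be omitted. First, its concentration constant must
be allowed to depend on the constants of the time series model. Second, the
lasso bias within nodes must be restricted, since otherwise the estimate can
be inconsistent. Our restriction holds automatically for the pure group lasso,
and whenever the assumed bound on the number of edges is at least half the
number of nodes, in particular for every graph without isolated nodes.
\end{abstract}

\section{Introduction} \label{intro}

The conditional independence graph of a stationary Gaussian time series
${\bm x}(t) \in \mathbb{R}^p$ has one node per component series. Two nodes are
joined when their series remain dependent after conditioning on all the
others. The graph can be read from the inverse spectral density
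\cite{Dahlhaus2000}. Tugnait \cite{Tugnait22} proposed a time-domain surrogate:
attach a window of consecutive samples to each node, and fit the resulting
multi-attribute model \cite{Kolar2014} by a sparse-group graphical lasso. The
main result, \cite[Theorem 1]{Tugnait22}, bounds the Frobenius error of the
fitted precision matrix. Long-range dependence and non-convex penalties are
treated in the later paper \cite{Tugnait26}.

The argument indicated in \cite{Tugnait22} has two parts. A tail bound for the
sample covariance is imported from \cite{Chen16} and rests on the
Hanson--Wright inequality. This bound is inserted into the i.i.d.\ proof of
\cite{Tugnait21}, which follows Rothman et al.\ \cite{Rothman2008}. There one
expands the log-determinant with an integral remainder, bounds the eigenvalues
of a Kronecker product, and shows that on a small sphere the objective exceeds
its value at the center. Later treatments of the graphical lasso also
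localize. They separate small errors from large ones
\cite{Loh2015, Rigollet2023}, or pass to an intermediate point near the truth
\cite{Sun2017}.

Here we remove both the expansion and the localization. With $\Oh$ the
estimate, $\De$ its error, $\beta_{\min}$ a lower bound on the eigenvalues of
the true covariance, and $K$ the combined size of noise and penalty, we obtain
directly
\[
 \beta_{\min}\|\De\|_F \le K\|\Oh\| \le K\big(\beta_{\min}^{-1}+\|\De\|_F\big),
\]
and solve for $\|\De\|_F$. The tail bound comes from the triangle inequality
and the moment generating function of a $\chi^2$ variable.

The ingredients have precedents. Testing the first-order condition in the
direction of the truth is the starting point of \cite{Loh2015}. Optimality
conditions and monotonicity of the matrix inverse appear in stability analyses
of the graphical lasso \cite{ChenXuZahle, Lyu2026}. The curvature estimate in
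our Lemma 3 is a version, for the log-determinant, of the gradient inequality
for self-concordant functions \cite[Theorem 4.1.7]{Nesterov2004}; see
\cite{Bach2010} for self-concordance in statistics. Lemma 2 is the usual
splitting of a penalty along the true support
\cite{Rothman2008, Negahban2012}. Lemma 1 treats a sample covariance as a
Gaussian quadratic form, as in \cite{Basu15}, and applies the classical
Chernoff bound for weighted $\chi^2$ sums \cite{Laurent2000}. Our proofs invoke
none of these results.

Theorem 1 of \cite{Tugnait22} is false exactly as printed, and we prove it with
two repairs. The constant $C_u$, called universal there, is allowed to depend
on the constants of the time series model. We also add a condition, (A3), which
can fail only if the lasso term is present and the edge bound is below $p/2$.
Sec.\ \ref{MA} defines the estimate, Sec.\ \ref{TA} contains the entire proof,
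and Sec.\ \ref{CE} shows why the repairs are needed.

{\em Notation}: We write $\|{\bm B}\|$, $\|{\bm B}\|_F$, $\|{\bm B}\|_1$ and
$\|{\bm B}\|_{\max}$ for the spectral norm, the Frobenius norm, the sum of the
absolute entries and the largest absolute entry. For a square matrix,
$|{\bm B}|$ is the determinant and ${\bm B}^-$ is the off-diagonal part. The
symbols $\succeq$ and $\succ$ refer to the positive semi-definite order on
symmetric matrices.

\section{Multi-Attribute Formulation and Sparse-Group Graphical Lasso}
\label{MA}

Fix a delay $d \ge 1$ and put $m=d+1 \ge 2$. Node $i$ carries the vector
${\bm z}_i(t) = [x_i(t) \; \cdots \; x_i(t-d)]^\top$, and
${\bm y}(t) \in \mathbb{R}^{mp}$ stacks ${\bm z}_1(t), \ldots, {\bm z}_p(t)$.
Given ${\bm x}(0), \ldots, {\bm x}(n-1)$, set $\bn=n-d$ and
\[
 \Si_0 = E\{{\bm y}(t){\bm y}^\top(t)\}, \qquad \Om_0=\Si_0^{-1}, \qquad
 \Sh = \frac{1}{\bn}\sum_{t=d}^{n-1}{\bm y}(t){\bm y}^\top(t).
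\]
(These matrices carry a subscript $y$ in \cite{Tugnait22}.) We partition
$mp \times mp$ matrices into $m \times m$ blocks $\Om^{(ij)}$. The
multi-attribute graph has edge set
${\cal E}_0=\{\{i,j\} : i \ne j, \; \Om_0^{(ij)} \ne {\bm 0}\}$.
For $\lambda>0$ and $\alpha \in [0,1]$, the estimate $\Oh$ minimizes over
$\Om \succ {\bm 0}$ the strictly convex function
\begin{equation} \label{obj}
 L(\Om) = -\ln|\Om| + \tr(\Sh\Om) + P(\Om), \qquad
 P(\Om) = \alpha\lambda\|\Om^-\|_1
        + (1-\alpha)\lambda\sum_{i \ne j}\|\Om^{(ij)}\|_F .
\end{equation}

\section{Theoretical Analysis} \label{TA}

The following assumptions are those of \cite{Tugnait22}.
\begin{itemize}
\item[(A0)] ${\bm x}(t)=\sum_{h \ge 0}{\bm A}_h{\bm e}(t-h)$, where the
${\bm e}(t)$ are i.i.d.\ $N({\bm 0},{\bm I}_p)$ and each row of ${\bm A}_h$ has
Euclidean norm at most $c_a\max(1,h)^{-\gamma}$, for some $c_a>0$ and
$\gamma>1$.
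\item[(A1)] ${\cal E}_0$ contains at most $s$ unordered pairs, where $s>0$.
\item[(A2)] $\beta_{\min}{\bm I} \preceq \Si_0 \preceq \beta_{\max}{\bm I}$,
where $0<\beta_{\min} \le \beta_{\max}<\infty$.
\end{itemize}
The quantities $p$, $s$ and $\lambda$ may vary with $n$; they are $p_n$,
$s_{n0}$ and $\lambda_n$ in \cite{Tugnait22}. In asymptotic statements, $d$,
$c_a$, $\gamma$, $\beta_{\min}$ and $\beta_{\max}$ are fixed.

\subsection{Three Lemmas}

The first lemma is the only place where temporal dependence enters.

\medskip\noindent
{\it Lemma 1}: Assume (A0), and let
$\kappa=\max\{1, \, c_a\sum_{h \ge 0}\max(1,h)^{-\gamma}\}$. With
$C_u=1/(16\kappa^4)$,
\begin{equation} \label{tail}
 \Pr\big(|[\Sh-\Si_0]_{kl}| \ge \delta\big) \le 2\exp(-C_u\bn\delta^2)
 \quad \mbox{for all $k,l$ and $0<\delta \le 1$.} \quad \bullet
\end{equation}

\noindent
{\it Proof}: Let ${\bm u}=(y_k(t))_{t=d}^{n-1}$ and
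${\bm v}=(y_l(t))_{t=d}^{n-1}$, where $y_k(t)=x_i(t-j)$, say. For a fixed
vector ${\bm a}$,
\[
 {\bm a}^\top{\bm u}=\sum_{h \ge 0}\sum_t a_t\,[{\bm A}_h{\bm e}(t-j-h)]_i .
\]
The inner sum has independent terms, so its standard deviation is at most
$\|{\bm a}\|c_a\max(1,h)^{-\gamma}$. By the triangle inequality in $L^2$, and
the same bound for ${\bm v}$, the standard deviation of
${\bm a}^\top{\bm u}+{\bm b}^\top{\bm v}$ is at most
$\kappa(\|{\bm a}\|+\|{\bm b}\|)$. Hence the Gaussian vector
$({\bm u},{\bm v})$ has covariance $\bm{\Gamma} \preceq 2\kappa^2{\bm I}$.

Let ${\bm J}$ be the permutation matrix that swaps ${\bm u}$ and ${\bm v}$.
Diagonalizing $\frac12\bm{\Gamma}^{1/2}{\bm J}\bm{\Gamma}^{1/2}$ shows that
$Q=\bn[\Sh-\Si_0]_{kl}={\bm u}^\top{\bm v}-E\{{\bm u}^\top{\bm v}\}$ is
distributed as $\sum_{r=1}^{2\bn}\mu_r(g_r^2-1)$, with $g_r$ i.i.d.\ $N(0,1)$
and $|\mu_r| \le \kappa^2$. For $|z| \le 1/4$,
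\[
 \ln E\{e^{z(g_r^2-1)}\} = -z-\tfrac12\ln(1-2z)
 = \sum_{q \ge 2}\frac{(2z)^q}{2q} \le 2z^2 .
\]
With $\theta=\delta/(8\kappa^4)$, Markov's inequality therefore gives
$\Pr(\pm Q \ge \bn\delta) \le \exp(-\theta\bn\delta+4\bn\theta^2\kappa^4)
=\exp(-C_u\bn\delta^2)$. $\quad \blacksquare$

\medskip
The other two lemmas are deterministic. Let $\nu$ be the number of nonzero
entries of $\Om_0^-$. This count includes the off-diagonal entries of the
diagonal blocks, which the lasso term in (\ref{obj}) also penalizes.

\medskip\noindent
{\it Lemma 2}: Assume (A1), $\|\Sh-\Si_0\|_{\max} \le \varepsilon$ and
$\lambda \ge m\varepsilon$. Then
\begin{equation} \label{lin}
 \tr\big((\Si_0-\Sh)\De\big)+P(\Om_0)-P(\Om_0+\De) \le K\|\De\|_F
 \quad \mbox{for all symmetric $\De$,}
\end{equation}
where
\begin{equation} \label{K}
 K=m\varepsilon\sqrt{p+2s}+\alpha\lambda\sqrt{\nu}
   +(1-\alpha)\lambda\sqrt{2s} . \quad \bullet
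\end{equation}

\noindent
{\it Proof}: Write $\De=\De_1+\De_2$, where $\De_1$ keeps the diagonal blocks
and the blocks of edges in ${\cal E}_0$. The trace in (\ref{lin}) is at most
$\varepsilon\|\De_1\|_1+\varepsilon\|\De_2\|_1$, and
$P(\Om_0+\De)=P(\Om_0+\De_1)+P(\De_2)$. Each block satisfies
$\|{\bm B}\|_F \ge \|{\bm B}\|_1/m$, so
$P(\De_2) \ge (\lambda/m)\|\De_2\|_1 \ge \varepsilon\|\De_2\|_1$. The left side
of (\ref{lin}) is thus at most
\[
 \varepsilon\|\De_1\|_1+P(\Om_0)-P(\Om_0+\De_1).
\]
Here $\De_1$ has at most $m^2(p+2s)$ nonzero entries. At most $\nu$ lasso terms
and $2s$ group terms of $P$ are nonzero at $\Om_0$. Only these can decrease,
each by at most its weight times the modulus, or Frobenius norm, of the
matching entry or block of $\De$. Applying Cauchy--Schwarz to these three sums
gives the three terms of (\ref{K}). $\quad \blacksquare$

\medskip\noindent
{\it Lemma 3}: If $\Si_0 \succeq \beta{\bm I}$ and (\ref{lin}) holds with some
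$0 \le K<\beta$, then $L$ has a unique minimizer $\Oh$, and
\[
 \|\Oh-\Om_0\|_F \le \frac{K}{\beta(\beta-K)} . \quad \bullet
\]

\noindent
{\it Proof}: Let $\Om \succ {\bm 0}$ have eigenvalues $\omega_k$. By
(\ref{lin}) and $\|\Om\|_F \le \tr(\Om)$, we have
$L(\Om) \ge \sum_k((\beta-K)\omega_k-\ln\omega_k)-c$, with $c$ independent of
$\Om$. So the sublevel sets of $L$ are compact and a minimizer exists. It is
unique by strict convexity.

Put $\De=\Oh-\Om_0$. The one-sided derivative of $L$ at $\Oh$ in the direction
$-\De$ is nonnegative, and by convexity that of $P$ is at most
$P(\Om_0)-P(\Oh)$. Thus
\[
 0 \le \tr\big((\Oh^{-1}-\Sh)\De\big)+P(\Om_0)-P(\Oh).
\]
Combining this with (\ref{lin}) and the identity
$\Si_0-\Oh^{-1}=\Si_0\De\Oh^{-1}$, we get
\[
 K\|\De\|_F \ge \tr\big((\Si_0-\Oh^{-1})\De\big)
 = \tr\big(\Si_0\De\Oh^{-1}\De\big)
 \ge \frac{\beta\|\De\|_F^2}{\|\Oh\|} ,
\]
where the last step uses $\Si_0 \succeq \beta{\bm I}$ and
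$\De\Oh^{-1}\De \succeq \De^2/\|\Oh\|$. Hence
$\beta\|\De\|_F \le K\|\Oh\| \le K(\beta^{-1}+\|\De\|_F)$, which rearranges to
the claim. $\quad \blacksquare$

\subsection{Consistency}

Let $C_u>0$ be any constant for which (\ref{tail}) holds; Lemma 1 provides one
that is free of $n$, $p$ and $d$. Fix $\tau>2$, $\delta_1 \in (0,1)$,
$\delta_2>0$ and $C_1>0$. As in \cite{Tugnait22}, define
\begin{align*}
 N_1 &= \ln(2(mp)^\tau)/C_u , &
 C_0 &= \sqrt{N_1/\ln(mp)} , \\
 C_2 &= \sqrt{m}+1+C_1 , &
 M &= (1+\delta_1)^2(2C_2+\delta_2)C_0/\beta_{\min}^2 , \\
 r_n &= \sqrt{(mp+m^2s)\ln(mp)/\bn} .
\end{align*}
The sample size requirement $\bn>\max\{N_1,N_2\}$ of \cite{Tugnait22}, with the
inequality that defines $N_2$ written out, is
\begin{equation} \label{size}
 \bn>N_1, \qquad
 r_n \le \frac{\delta_1\beta_{\min}}{(1+\delta_1)^2(2C_2+\delta_2)C_0} ,
\end{equation}
and the tuning requirement is
\begin{equation} \label{tune}
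 C_0\sqrt{\frac{\ln(mp)}{\bn}} \le \frac{\lambda}{m} \le
 \frac{C_1C_0}{1+\alpha(m-1)}
 \sqrt{\Big(1+\frac{p}{ms}\Big)\frac{\ln(mp)}{\bn}} .
\end{equation}
The condition that we add, discussed in Remark 1 and Sec.\ \ref{CE}, is
\begin{itemize}
\item[(A3)] $\alpha\lambda\,(\sqrt{\nu}-2m\sqrt{s}) \le (\sqrt{m}+2)\,C_0r_n$.
\end{itemize}

\noindent
{\it Theorem 1 (Consistency)}: Assume (A0)--(A3), (\ref{size}) and
(\ref{tune}). With probability greater than $1-1/(mp)^{\tau-2}$, the minimizer
$\Oh$ exists, is unique, and satisfies
\begin{equation} \label{main}
 \|\Oh-\Om_0\|_F \le Mr_n .
\end{equation}
If the hypotheses hold for all large $n$ and $r_n=o(1)$, then
$\|\Oh-\Om_0\|_F={\cal O}_P(r_n)$. $\quad \bullet$

\medskip\noindent
{\it Proof}: Put $\varepsilon=C_0\sqrt{\ln(mp)/\bn}=\sqrt{N_1/\bn}<1$. At
$\delta=\varepsilon$ the bound (\ref{tail}) equals $(mp)^{-\tau}$. There are
fewer than $(mp)^2$ pairs $k \le l$, so
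\begin{equation} \label{event}
 \|\Sh-\Si_0\|_{\max} \le \varepsilon
\end{equation}
with probability greater than $1-(mp)^{2-\tau}$. Let
$R=C_0r_n=\varepsilon\sqrt{mp+m^2s}$. Condition (\ref{tune}) says that
$\lambda \ge m\varepsilon$ and $(1+\alpha(m-1))\lambda\sqrt{s} \le C_1R$.
Lemma 2 therefore applies on the event (\ref{event}). By $m \ge 2$ and (A3),
\begin{align*}
 K &\le m\varepsilon\sqrt{p+ms}+\alpha\lambda(\sqrt{\nu}-2m\sqrt{s})
      +2(1+\alpha(m-1))\lambda\sqrt{s} \\
   &\le \sqrt{m}\,R+(\sqrt{m}+2)R+2C_1R \;=\; 2C_2R .
\end{align*}
Now (\ref{size}) gives $K \le \delta_1\beta_{\min}/(1+\delta_1)$, and Lemma 3
gives $\|\Oh-\Om_0\|_F \le (1+\delta_1)K/\beta_{\min}^2 \le Mr_n$.

For the rate, fix $\eta>0$ and choose $q$ with $q^{2-\tau}<\eta$. The constant
$M$ is bounded in $n$, and (\ref{main}) fails with probability below $\eta$
for those $n$ with $mp>q$. Along the remaining $n$, (\ref{tail}) gives
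$\|\Sh-\Si_0\|_F={\cal O}_P(\bn^{-1/2})$. Lemma 2 with $\Si_0$ in place of
$\Sh$ shows that (\ref{lin}) always holds with the constant
$K+\|\Sh-\Si_0\|_F$. This is ${\cal O}_P(r_n)$, and Lemma 3 applies again.
$\quad \blacksquare$

\medskip\noindent
{\bf Remark 1}. The left side of (A3) is nonpositive if $\alpha=0$ or
$\nu \le 4m^2s$. The edge blocks contribute at most $2m^2s$ to $\nu$, and the
diagonal blocks at most $m^2p$. So (A3) is automatic in each of these cases:
\begin{itemize}
\item[(i)] $\alpha=0$;
\item[(ii)] $s \ge p/2$, which holds whenever the graph has no isolated node;
\item[(iii)] the diagonal blocks of $\Om_0$ have at most $2m^2s$ nonzero
off-diagonal entries in total.
\end{itemize}
Moreover, $s$ is only an upper bound, so it may always be replaced by
$\max(s,p/2)$. If $s<p/2$, this lowers the upper limit in (\ref{tune}) and
multiplies $r_n$ by at most $\sqrt{1+m/2}$. The interval (\ref{tune}) stays
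nonempty if $C_1 \ge 1+\alpha(m-1)$. With $\lambda$ in that interval, the rate
${\cal O}_P(r_n)$ holds for \emph{every} model satisfying (A0)--(A2) with
$r_n=o(1)$. $\quad \Box$

\section{Counterexamples} \label{CE}

This section justifies the two repairs. It is not used in the proof of
Theorem 1.

\subsection{The Concentration Constant}

Let ${\bm x}(t)=\sigma{\bm e}(t)$, which satisfies (A0) with $c_a=\sigma$. Then
$[\Sh-\Si_0]_{11}$ is distributed as $\sigma^2(\chi^2_{\bn}/\bn-1)$. For fixed
$\bn$ and $\delta=1$, the left side of (\ref{tail}) tends to $1$ as
$\sigma \to \infty$. For any given $C_u$, the right side is below $1$ once
$\bn$ is large. So no universal $C_u$ satisfies (\ref{tail}).

\subsection{The Lasso Bias Within Nodes}

The edge bound $s$ does not control the penalized entries in the diagonal
blocks, and each nonzero one is shrunk. Let $\omega_*$ be the smallest modulus
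of a nonzero entry of $\Om_0^-$.

\medskip\noindent
{\it Lemma 4}: Assume (A2), $\nu \ge 1$ and (\ref{event}). For any $\lambda>0$,
a minimizer $\Oh$ of $L$ satisfies
\[
 \|\Oh-\Om_0\|_F \ge \min\Big\{\omega_*, \; \frac{1}{2\beta_{\max}}, \;
 \frac{\sqrt{\nu}\,(\alpha\lambda-\varepsilon)}{2\beta_{\max}^2}\Big\} .
 \quad \bullet
\]

\noindent
{\it Proof}: Let $\De=\Oh-\Om_0$, and suppose that $\|\De\|_F$ is below the
first two terms. Then $\|\Oh^{-1}\| \le 2\beta_{\max}$, so
\[
 \|\Si_0-\Oh^{-1}\|_F=\|\Si_0\De\Oh^{-1}\|_F \le 2\beta_{\max}^2\|\De\|_F .
\]
At each of the $\nu$ nonzero positions $(k,l)$ of $\Om_0^-$ we have
$\hat\Omega_{kl} \ne 0$, so $L$ is differentiable at $\Oh$ in the common value
of the entries $(k,l)$ and $(l,k)$. If $(k,l)$ lies in block $(i,j)$,
stationarity reads
\[
 [\Oh^{-1}-\Sh]_{kl}=\alpha\lambda\,\mathrm{sign}(\hat\Omega_{kl})
 +(1-\alpha)\lambda\,\hat\Omega_{kl}/\|\Oh^{(ij)}\|_F ,
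\]
with the last term absent when $i=j$. The two terms cannot have opposite signs.
Hence $|[\Oh^{-1}-\Si_0]_{kl}| \ge \alpha\lambda-\varepsilon$ at these
positions, and
$\|\Si_0-\Oh^{-1}\|_F \ge \sqrt{\nu}(\alpha\lambda-\varepsilon)$.
$\quad \blacksquare$

\medskip
Now take independent components $x_i(t)=\frac12x_i(t-1)+e_i(t)$, and fix any
$d \ge 1$ and $\alpha \in (0,1]$. Assumption (A0) holds with $c_a=\gamma=2$.
The matrix $\Om_0$ is block diagonal, with $p$ identical tridiagonal blocks
whose entries next to the diagonal equal $-\frac12$. Thus (A2) holds, (A1)
holds with $s=1$, and we have $\nu=2dp$ and $\omega_*=\frac12$.

Let $p=\lfloor n^{2/3} \rfloor$, and let $\lambda$ be the largest value allowed
by (\ref{tune}), so that $\lambda \asymp \varepsilon\sqrt{p}$. Then
$r_n \asymp n^{-1/6}\sqrt{\ln n} \to 0$, and every hypothesis of
\cite[Theorem 1]{Tugnait22} holds for large $n$. However,
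\[
 \sqrt{\nu}\,(\alpha\lambda-\varepsilon) \asymp p\,\varepsilon
 \asymp n^{1/6}\sqrt{\ln n} \to \infty .
\]
By Lemma 4, with probability tending to one, any minimizer has error at least
$\min\{1/2,1/(2\beta_{\max})\}$. Without (A3), therefore, both (\ref{main}) and
consistency in Frobenius norm can fail.

\medskip\noindent
{\bf Remark 2}. More generally, assume (A0)--(A2) and $r_n=o(1)$, and let
$\omega_*$ be bounded away from zero. For large $n$ the event (\ref{event}) has
probability at least $1-2^{2-\tau}>0$, and
$\varepsilon\sqrt{\nu} \le \sqrt{m}\,C_0r_n$. Lemma 4 then shows that the rate
${\cal O}_P(r_n)$ forces $\alpha\lambda\sqrt{\nu}={\cal O}(r_n)$. For such
models, (A3) is necessary up to the constant on its right side. $\quad \Box$

\section{Conclusions}

The error bound of \cite{Tugnait22} was derived from a $\chi^2$ tail estimate,
a splitting of the penalty, and a linear inequality supplied by first-order
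optimality. The same argument shows that the estimate exists, and it makes no
use of $\beta_{\max}$. The original formulas hold once $C_u$ may depend on the
constants in (A0) and the lasso bias obeys (A3). Examples showed that neither
qualification can be omitted.

\end{document}
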